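# On Information Theoretic Fairness: A Strong Functional Representation Lemma for Several Sensitive Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study representations $Y$ that are informative about a task $T$ and exactly independent of each of $k$ correlated attributes $S_1,\dots,S_k$, taken separately. For $k=1$, the Strong Functional Representation Lemma determines the best utility $I(Y;T)$ up to a logarithm. For general $k$, we identify the benchmark $H_\wedge=\mathbb E\min_i\log\frac1{P(T|S_i)}$. With two attributes, the optimum is always within a logarithmic gap of $H_\wedge$, and each logarithmic term in our bound is necessary. With three attributes, no logarithmic gap holds in general. The reason is a two-way connection with locally decodable codes: a large gap produces such a code, and a suitable linear code over $\mathbb C$ produces a large gap. For memoryless sources, the gap is $O(\log n)$ for every $k$. Hence the optimal rate is $\min_iH(T|S_i)$, and exact independence costs no more rate than vanishing leakage.

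## I. Introduction

An agent wishes to publish a representation $Y$ that helps with a task $T$, while several variables $S_1,\dots,S_k$ must remain protected. For example, a hiring record may have to satisfy demographic parity with respect to sex and also with respect to age. Then $Y$ must be independent of each $S_i$, but not of the whole tuple. The difference can be large: the modulo-two sum of two independent uniform strings is independent of each string, yet it is determined by the pair.

The same situation arises when a fair representation must be compressed. Zamani, Rodríguez-Gálvez, and Skoglund [1] consider a sensitive attribute $S$, data $X$, and the quantity

$$g^r=\sup\{I(Y;T):\ I(Y;S)=0,\ I(Y;X)\le r\},\tag{1}$$

where the mechanism observes $(S,X,T)$. At the strongest compression level, $r=0$, there are two exact independence constraints. The designs in [1] then make $Y$ independent of the pair $(S,X)$, and the resulting bounds are at least $I(T;X|S)$ apart.

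The difficulty lies in exactness. Random hashing makes several leakages small at once, but a correction that removes one leakage can disturb the others. We address two problems:

1. Determine the optimal utility for a single draw from an arbitrary source, as in (2).
2. Determine it for $n$ independent draws that are processed together, as in (3).

### A. Prior work on fairness mechanism design

Fair representations go back to Zemel et al. [2], and their trade-off with compression is formulated in [3]. The version of (1) in which the mechanism sees only $X$ is studied in [4], [5]. The bounds of [1] combine a randomization step with the Functional Representation Lemma (FRL) and its strong version (SFRL). Both lemmas treat a single independence constraint.

### B. Prior work on privacy mechanism design

The SFRL of Li and El Gamal [6] gives a $Y$ independent of $S$ with $I(Y;T)\ge H(T|S)-\log(I(S;T)+1)-4$. Functional representations are applied to perfect privacy in [7]. The constant in the SFRL is improved in [8], and the case of zero gap is characterized in [9].

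The closest work on several constraints is that of Rassouli, Rosas, and Gündüz [10], who call the requirement *perfect sample privacy*. They reduce the optimization to a linear program over the vertices of a polytope. When $T$ is a function of the attributes, their results place the optimum between $H(T)-\log\sum_i|\mathcal S_i|$ and $\min_iH(T|S_i)$. Their asymptotic results let the number of attributes grow.

Approximate statements are classical. Examples are Muchnik's theorem with two conditions [11] and the passage from weak to strong secrecy [12]. Neither gives exact independence.

### C. Contributions

Theorem 1 is an SFRL for two arbitrarily correlated attributes. Theorem 2 bounds the gap for any $k$ by a parameter of $k$-query locally decodable codes. Theorem 3 shows that the logarithmic gap fails for $k=3$, and Theorem 4 restores it for memoryless sources.

Several ingredients come from earlier work:

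- The link between sampling error and average-case smooth codes is due to Briët, Dvir, and Gopi [13].
- Lemma 2 is a weighted form of the two-query bound of Kerenidis and de Wolf [14].
- The code behind Theorem 3 follows Efremenko's matching vector and group representation constructions [15], [16]. The three-query codes of [15], and the recent ones of [17], have finite alphabets. We need characteristic zero, which we reach with the quaternion group.
- Correcting a small bias after mixing in a reference distribution is an idea used in [18].

## II. System Model and Problem Formulation

Let $W=(S_1,\dots,S_k)$ and $T$ have finite alphabets, joint law $P$, and joint support $\Omega$. We also write $P$ for marginal and conditional laws, and we discard letters of probability zero. Logarithms are binary, $x_+=\max\{x,0\}$, and $\imath(s;t)=\log\frac{P(t|s)}{P(t)}$. We use the standard inequality $\mathbb E\,\imath(S;T)_+\le I(S;T)+1$.

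*1) Problem 1.* The optimal one-shot utility is

$$g(P)=\sup_{P_{Y|W,T}:\ I(Y;S_i)=0\ \forall i}I(Y;T).\tag{2}$$

For $W=(S,X)$, this is $g^0$ in (1).

*2) Problem 2.* For $n$ independent copies of $(W,T)$, we study

$$g(P^n)=\sup_{P_{Y|W^n,T^n}:\ I(Y;S_i^n)=0\ \forall i}I(Y;T^n).\tag{3}$$

**Remark 1.** Let $\mathcal Q$ be the polytope of laws on $\Omega$ whose $S_i$-marginal is $P_{S_i}$ for every $i$. A feasible $Y$ is the same as a decomposition of $P$ into a mixture of members of $\mathcal Q$. Entropy is concave, so the vertices $Q_v$ suffice, as in [10]. Thus

$$H(T)-g(P)=\min\Big\{\sum_v\lambda_vH_{Q_v}(T):\ \lambda\ge0,\ \sum_v\lambda_vQ_v=P\Big\}.\tag{4}$$

In particular, a finite $Y$ attains (2), and allowing continuous $Y$ does not change its value.

## III. Main Results

The results are stated in terms of

$$H_\wedge=\mathbb E\min_i\log\frac1{P(T|S_i)},\qquad M=H(T)-H_\wedge=\mathbb E\max_i\imath(S_i;T)\ge0.$$

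### A. Bounds for Problem 1

**Theorem 1.** *For every $(S,X,T)$, with $W=(S,X)$,*

$$H_\wedge-\log(M+2)-\log\big(\min\{H(S),H(X)\}+1\big)-29\ \le\ g^0\ \le\ H_\wedge+1.$$

We deduce this from a bound for every $k$. For a complex measure $\nu$ on $\mathcal S_1\times\dots\times\mathcal S_k$, let

$$\|\nu\|_\square=\max_{f_1,\dots,f_k}\Big|\sum_w\nu(w)\prod_if_i(s_i)\Big|,$$

where each $f_i$ takes values in the unit circle. Call $\nu$ *smooth* if, for each $i$, the $i$th marginal of $|\nu|$ is pointwise at most $P_{S_i}$. Define

$$\Gamma=\sup\ \frac1m\Big(\mathbb E\Big\|\sum_{b=1}^m\varepsilon_b\nu_b\Big\|_\square\Big)^2.\tag{5}$$

The supremum is over $m\ge1$ and smooth $\nu_1,\dots,\nu_m$, and the $\varepsilon_b$ are independent uniform signs. The number $\Gamma$ depends only on the marginals $P_{S_i}$, and $1\le\Gamma\le\prod_i|\mathcal S_i|$.

**Theorem 2.** *For every $k$ and every $P$,*

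$$H_\wedge-\log(M+2)-\log(k^2\Gamma)-25\ \le\ g(P)\ \le\ H_\wedge+\log k.$$

*Sketch of proof:* Appendix A proves Theorems 1 and 2 in full. Linear programming duality turns any obstruction to exact independence into a function $F=\sum_iF_i(S_i)$. Its summands may be enormous and nearly cancel, so approximate marginals do not control $F$. However, $e^{\mathrm i\theta F}$ is always a product of functions of modulus one. A Fourier integral therefore controls the distribution of $F$ through $\|\cdot\|_\square$. In that norm, a random sparse measure approximates $P$ with an error governed by $\Gamma$. ∎

**Remark 2.** The parameter $\Gamma$ describes codes. Encode a message $\varepsilon\in\{\pm1\}^m$ by the tables $f_1,\dots,f_k$ that attain the norm in (5), rotated so that the sum is nonnegative. To decode $\varepsilon_b$, draw $w$ from $|\nu_b|$ and output a random sign with mean

$$\mathrm{Re}\Big[\frac{\nu_b(w)}{|\nu_b(w)|}\prod_if_i(s_i)\Big].$$

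With the leftover probability, guess at random. This decoder reads $k$ symbols, and it reads entry $s$ of table $i$ with probability at most $P_{S_i}(s)$. If $\eta$ is its average correlation with the message bit, then $\Gamma=\sup m\eta^2$. These are weighted, circle-valued versions of the average-case smooth codes of [13]. By Theorem 2, every source with a large gap yields such a code with large $m\eta^2$.

Conversely, linear codes yield sources with a large gap.

**Theorem 3.** *There is $c_0>0$ such that, for every large $N$, some source with three attributes, each taking at most $N$ values, satisfies*

$$g(P)=0,\qquad M<7,\qquad H_\wedge\ge c_0\frac{(\log\log N)^2}{\log\log\log N}.$$

*In this source $T$ is a function of $W$. Hence, for $k\ge3$, no constant $C$ satisfies $H_\wedge-g(P)\le C\log(H(W,T)+2)$ for all $P$.*

*Sketch of proof:* If every function of $T$ is a sum of functions of the individual attributes, then every feasible $Y$ is independent of $T$. We let the attributes be the three queries of a linear code over $\mathbb C$ when it decodes coordinate $T$. Each query alone says almost nothing about $T$. Appendix B constructs the code. ∎

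#### Comparison and Discussion

At $r=0$, every lower bound in [1, Theorem 1] is at most $H(T|S,X)$. These bounds are therefore vacuous when $T$ is a function of $(S,X)$. Theorem 1 has a logarithmic gap for every source. Its lower bound applies to every $r$, since $g^r\ge g^0$.

The minimum in $H_\wedge$ must be inside the expectation. Let $T$ consist of $m$ uniform bits, and let a fair coin decide which of $S$ and $X$ equals $T$, the other being erased. Then $H(T|S)=H(T|X)=m/2$, whereas $H_\wedge=0$ and so $g^0\le1$.

Each logarithmic term in Theorem 1 is needed with coefficient one. For $\log(M+2)$, take $X$ constant and use the examples of [6], where $I(S;T)$ is arbitrarily large and $H(T|S)-g\ge\log(I(S;T)+1)-1$. The other term has no counterpart in the SFRL.

**Example 1.** Let $m=2j+1$. Let $S$ be a uniform $j$-subset of $[m]$, let $T$ be uniform outside $S$, and put $X=S\cup\{T\}$. Then $H_\wedge=\log(j+1)$, $M<1$, and $H(S)=H(X)\le m-1$. The identity

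$$\mathbf 1\{T=t\}=\mathbf 1\{t\in X\}-\mathbf 1\{t\in S\}$$

forces $g^0=0$. Hence $H_\wedge-g^0\ge\log(H(S)+1)-1$.

### B. Bounds for Problem 2

**Theorem 4.** *For every fixed $k$ and $P$,*

$$g(P^n)=H_\wedge(P^n)+O(\log n).\tag{6}$$

*Let $\mathcal A$ be the set of indices minimizing $H(T|S_i)$, and let $(\mathsf G_i)_i$ be a centered Gaussian vector with the covariance of $(\log P(T|S_i))_i$. Then*

$$g(P^n)=n\min_iH(T|S_i)-\sqrt n\ \mathbb E\max_{i\in\mathcal A}\mathsf G_i+o(\sqrt n).\tag{7}$$

*Sketch of proof:* We introduce polynomially many auxiliary observers. Each sees $S_1$ on a first segment of the block, $S_2$ on the next, and so on. An operator identity converts approximate independence from all these observers into exact independence from the original $k$. If the coordinates are ordered well, no auxiliary observer is better informed than the best original one, up to a constant. The complete proof is in Appendix C. ∎

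The order of the remainder in (6) cannot be improved in general, even for $k=1$ [19]. The theorem also has a consequence for mechanisms that do not observe the task.

**Corollary 1.** *Let $(X^n,T^n)$ be memoryless and let each $S_i$ be a function of $X$. Suppose that mechanisms $P_{Y|X^n}$ with finite outputs achieve $I(Y;T^n)\ge nR-o(n)$ and $I(Y;S_i^n)=o(n)$ for all $i$. Then mechanisms $P_{Y|X^n}$ achieve the same rate $R$ with $I(Y;S_i^n)=0$ for all $i$.*

*Proof:* Let $U$ be the output of the given mechanism of length $m$. Apply Theorem 4 to $n$ copies of $(S_1^m,\dots,S_k^m,U)$, with $U$ as the task. The resulting $Y$ can be generated from $X^{mn}$ and is independent of each $S_i^{mn}$. Moreover,

$$I(Y;T^{mn})\ge I(U^n;T^{mn})-H(U^n|Y)=n\big[I(U;T^m)-\max_iI(U;S_i^m)\big]-o(n).$$

Let $n\to\infty$ and then $m\to\infty$, ignoring leftover letters. ∎

## IV. Conclusion

The quantity $H_\wedge$ determines the utility under separate perfect parity constraints, up to logarithmic terms, for every source with two attributes and for every memoryless source. This includes problem (1) at $r=0$. For general sources with three or more attributes, the gap can be larger. We bounded it above through general smooth codes and below through linear codes over $\mathbb C$. Its exact worst-case order remains open.

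## Appendix A: Proofs of Theorems 1 and 2

### 1. The upper bound

Let $Y$ be feasible and finite. Since $P(s_i,t,y)\le P(s_i)P(y)$,

$$\mathbb E\big[2^{\imath(S_i;T)}P(T|Y)\big]\le\sum_{s_i,t,y}P(y)P(s_i|t)P(t|y)=1.$$

Summing over $i$ and applying Jensen's inequality gives $M-H(T|Y)\le\log k$. Equivalently, $I(Y;T)\le H_\wedge+\log k$.

### 2. Random sparse measures

The following construction is used again in Appendix C. Let $\ell:\Omega\to\mathbb R$ satisfy $p(w,t):=P(t)2^{\ell(w,t)}\le1$, and let $\lambda\ge\max\{1,\mathbb E_P\ell_+\}$. Define the nonincreasing probability density

$$\psi(x)=\frac{\min\{1,x^{-1-1/\lambda}\}}{\lambda+1},\qquad x>0.$$

Put $\Lambda=-\log\psi(2^\ell)=\log(\lambda+1)+(1+1/\lambda)\ell_+$. Then $\Lambda\ge0$ and

$$\mathbb E_P\Lambda\le\lambda+\log(\lambda+1)+1.\tag{8}$$

Let $U_{b,t}$, for $b\in[u]$ and $t\in\mathcal T$, be independent and uniform on $(0,1)$. Define

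$$\mu_b(w,t)=P(w,t)\frac{\mathbf 1\{U_{b,t}\le p(w,t)\}}{p(w,t)},\qquad Q_u=\frac1u\sum_b\mu_b,\qquad q_u(t)=\frac1u\sum_b\psi\Big(\frac{U_{b,t}}{P(t)}\Big).$$

Since $\mathbb E\psi(U_{b,t}/P(t))\le P(t)$, we have

$$\mathbb EQ_u=P,\qquad\mathbb E\sum_tq_u(t)\le1.\tag{9}$$

If $Q_u(w,t)>0$, then $U_{b,t}/P(t)\le2^{\ell(w,t)}$ for some $b$. Hence

$$-\log q_u(t)\le\Lambda(w,t)+\log u\quad\text{on the support of }Q_u.\tag{10}$$

For the rest of this appendix, take $\ell=\max_i\imath(s_i;t)$, so that $p=\max_iP(t|s_i)$. The negative part of $\ell$ is at most that of $\imath(s_1;t)$, so we may take $\lambda=M+1$. For a measure on $\Omega$, the norm $\|\cdot\|_\square$ is taken after summing out $t$.

**Lemma 1.** *For every fixed function $\chi$ on $\Omega$ of modulus one,*

$$\mathbb E\|\chi\,(Q_u-P)\|_\square\le4\sqrt2\,(k^2\Gamma/u)^{1/4}.$$

*Proof:* Consider the load $L_{b,i}(s)=\mu_b(S_i=s)/P_{S_i}(s)$. It has mean one and is a sum of independent terms indexed by $t$. Each term lies in $[0,1]$, because $p(w,t)\ge P(t|s_i)$. Therefore $\mathbb EL_{b,i}(s)^2\le2$.

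Fix $h>0$. Let $\mu_b'$ be the restriction of $\mu_b$ to those $w$ with $L_{b,i}(s_i)\le h$ for all $i$. After summing out $t$, the measure $\chi\mu_b'/h$ is smooth. The expected mass removed from $\mu_b$ is at most

$$\sum_{i,s}P_{S_i}(s)\,\mathbb E\big[L_{b,i}(s)\mathbf 1\{L_{b,i}(s)>h\}\big]\le2k/h.$$

Symmetrization and (5) now give

$$\mathbb E\|\chi(Q_u-P)\|_\square\le\frac2u\,\mathbb E\Big\|\sum_b\varepsilon_b\chi\mu_b\Big\|_\square\le2h\sqrt{\Gamma/u}+\frac{4k}h.$$

Choose $h=\sqrt{2k}\,(u/\Gamma)^{1/4}$. ∎

### 3. The lower bound in Theorem 2

Duality in (4) gives a function $c:\Omega\to\mathbb R$ such that

$$\mathbb E_Pc=H(T)-g(P),\qquad\mathbb E_{Q_v}c\le H_{Q_v}(T)\ \text{ for every vertex }Q_v.$$

Let $u_0=\lceil2^{16}k^2\Gamma\rceil$ and $u_j=2^{8j}u_0$. For each $j\ge0$, draw a pair $(Q_{u_j},q_{u_j})$ as above. Put

$$q=\sum_{j\ge0}2^{-j-1}q_{u_j},\qquad Z=\sum_tq(t).$$

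Then $q>0$, and $\mathbb E\log Z\le0$ by (9).

Fix a realization. Since $q/Z$ is a probability vector, $H_{Q_v}(T)\le\mathbb E_{Q_v}\log(Z/q(T))$. Thus $\mathbb E_Q[c+\log q]\le\log Z$ at every vertex of $\mathcal Q$, and hence on all of $\mathcal Q$. A second application of duality gives a real function $F(w)=\sum_iF_i(s_i)$ with

$$F\ge c+\log q\ \text{ on }\Omega,\qquad\mathbb E_PF\le\log Z.\tag{11}$$

Set

$$a=c-\Lambda-\log u_0-1,\qquad G=(a-F)/9.$$

The function $a$ is not random. On the support of $Q_{u_j}$, (10) gives $-\log q\le\Lambda+\log u_0+1+9j$. By (11), $G\le j$ there.

Let $\phi(x)=(1-|x|)_+$. We use the identities

$$x_+=\sum_{j\ge0}(j+1)\phi(x-j-1),\qquad\phi(x)=\int e^{\mathrm i\theta x}\rho(d\theta),$$

where $\rho(d\theta)=\frac{1-\cos\theta}{\pi\theta^2}\,d\theta$ is a probability measure. The function $\phi(G-j-1)$ vanishes on the support of $Q_{u_j}$. Also, $e^{-\mathrm i\theta F/9}$ is a product of functions of the individual $s_i$, each of modulus one. Consequently,

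$$\mathbb E_P\phi(G-j-1)=\sum_\Omega(P-Q_{u_j})\,\phi(G-j-1)\le\int\big\|e^{\mathrm i\theta a/9}(P-Q_{u_j})\big\|_\square\,\rho(d\theta)=:\delta_j.$$

Since $c=\Lambda+\log u_0+1+F+9G$, every realization satisfies

$$\mathbb E_Pc\le\mathbb E_P\Lambda+\log u_0+1+\log Z+9\sum_{j\ge0}(j+1)\delta_j.$$

Lemma 1 gives $\mathbb E\delta_j\le2^{-3/2}4^{-j}$, so the last term has expectation at most $4\sqrt2<5.7$. Taking expectations and using (8),

$$H(T)-g(P)\le\big[M+\log(M+2)+2\big]+\big[\log(k^2\Gamma)+16.1\big]+1+5.7.$$

This proves Theorem 2. ∎

### 4. Two attributes

Since $25+\log12<29$, Theorem 1 follows from Theorem 2 and the next lemma.

**Lemma 2.** *For $k=2$, we have $\Gamma\le3(\min_iH(S_i)+1)$.*

*Proof:* By symmetry it suffices to treat $H(S_1)$. Given smooth $\nu_1,\dots,\nu_m$, define the matrices

$$A_b(s,s')=\frac{\nu_b(s,s')}{\sqrt{P_{S_1}(s)P_{S_2}(s')}}.$$

By Cauchy–Schwarz, each has operator norm at most one. Put $A=\sum_b\varepsilon_bA_b$, $B=AA^*/(4m)$, and $D=\mathrm{diag}(P_{S_1})$.

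For each choice of signs, there is a unit vector $\xi$ with $|\xi(s)|^2=P_{S_1}(s)$ and $\|\sum_b\varepsilon_b\nu_b\|_\square^2\le4m\,\xi^*B\xi$. By the Golden–Thompson inequality,

$$\xi^*B\xi-H(S_1)\ln2=\xi^*(B+\ln D)\xi\le\ln\mathrm{tr}\,e^{B+\ln D}\le\ln\mathrm{tr}(De^B).$$

Every monomial in the signs has expectation $0$ or $1$. Expanding the product therefore gives

$$\|\mathbb E(AA^*)^j\|\le\mathbb E\Big(\sum_b\varepsilon_b\Big)^{2j}\le m^j\,\mathbb E\,\mathsf G^{2j},$$

where $\mathsf G$ is standard normal. Hence $\|\mathbb Ee^B\|\le\mathbb Ee^{\mathsf G^2/4}=\sqrt2$. By Jensen's inequality,

$$\mathbb E\Big\|\sum_b\varepsilon_b\nu_b\Big\|_\square^2\le4m\ln2\,\big(H(S_1)+\tfrac12\big)\le3m\,(H(S_1)+1).\qquad∎$$

## Appendix B: Proof of Theorem 3

### 1. From a code to a source

Let $T$ be uniform on $[m]$. Suppose that each $S_i$ takes at most $N'$ values, that $P(s_i|t)\le\kappa/N'$, and that there are complex functions $f_{i,j}$ with

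$$\mathbf 1\{T=j\}=\sum_{i=1}^kf_{i,j}(S_i)\quad\text{for all }j\in[m].\tag{12}$$

These conditions describe a smooth linear code. A message $x\in\mathbb C^m$ is stored in the tables $\sum_jx_jf_{i,j}$, and $x_T$ is the sum of the entries at $S_1,\dots,S_k$.

For feasible $Y$, conditioning (12) on $Y$ shows that $Y$ is independent of $T$. Thus $g(P)=0$. Moreover,

$$\mathbb E2^{\imath(S_i;T)}\le\frac\kappa{N'}\,\mathbb E\frac1{P(S_i)}\le\kappa,$$

so $M\le\log(k\kappa)$ by Jensen's inequality. We construct such a source with $k=3$ and $\kappa=24$.

### 2. A matrix identity

Let $\omega=e^{2\pi\mathrm i/3}$ and

$$\mathbf i=\begin{pmatrix}\mathrm i&0\\0&-\mathrm i\end{pmatrix},\qquad\mathbf j=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad A=\omega\mathbf i,\qquad B=\omega^2\mathbf j.$$

The group $\mathcal K$ generated by $\omega I$, $\mathbf i$, and $\mathbf j$ has order $24$ and exponent $12$. All its commutators are $\pm I$.

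For $e\in\mathbb Z_{12}$, put $\Xi_e=I+\omega A^e+\omega^2B^e$. Then

$$\Xi_0=\Xi_4=0,\qquad\Xi_9=I+\omega\mathbf i+\omega^2\mathbf j,\qquad\Xi_1-\Xi_9=(\omega^2-\omega)(\mathbf i-\mathbf j).$$

We have $\det\Xi_9=1+\omega^2+\omega^4=0$, while $\mathbf i-\mathbf j$ is invertible. Choose $z\ne0$ with $\Xi_9z=0$. Then $\Xi_1z\ne0$, so there is a vector $y$ with

$$y^*\Xi_1z=1,\qquad\Xi_0z=\Xi_4z=\Xi_9z=0.\tag{13}$$

### 3. The source

Grolmusz [20] proved that, for all large $h$, there are $m\ge\exp(\Omega(\log^2h/\log\log h))$ sets $C_1,\dots,C_m\subseteq[h]$ such that $6$ divides $|C_j\cap C_t|$ exactly when $j=t$. Put

$$e(j,t)=1-|C_j\cap C_t|^2=1-\sum_{l,l'\in C_t}\mathbf 1\{l,l'\in C_j\}.$$

Modulo $12$, we have $e(t,t)=1$, and $e(j,t)\in\{0,4,9\}$ for $j\ne t$.

Let $\varphi$ range over the constant function $1$ and the $h^2$ functions $j\mapsto\mathbf 1\{l,l'\in C_j\}$. Let $\mathcal G\le\mathcal K^m$ be generated by the $d=2(h^2+1)$ elements $(A^{\varphi(j)})_j$ and $(B^{\varphi(j)})_j$. The order of each generator divides $12$. Any two generators commute up to a central element of order at most two. Hence

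$$|\mathcal G|\le12^d\,2^{\binom d2}=2^{O(h^4)}.$$

By the formula for $e(j,t)$, the group contains $\alpha_t=(A^{e(j,t)})_j$ and $\beta_t=(B^{e(j,t)})_j$.

Draw $R=(R_j)_j$ uniformly from $\mathcal G$, independently of $T$, and set

$$S_1=(R,R_T),\qquad S_2=(R\alpha_T,R_T),\qquad S_3=(R\beta_T,R_T).$$

Each attribute takes at most $N'=24|\mathcal G|$ values, and $P(s_i|t)\le1/|\mathcal G|=24/N'$. By (13),

$$y^*R_T^{-1}\big[R_j+\omega(R\alpha_T)_j+\omega^2(R\beta_T)_j\big]z=y^*R_T^{-1}R_j\,\Xi_{e(j,T)}z=\mathbf 1\{T=j\}.$$

The three terms on the left are functions of $S_1$, $S_2$, and $S_3$, respectively, so (12) holds. Hence $g(P)=0$, $M\le\log72<7$, and $H_\wedge\ge\log m-7$. Take $h$ to be a small constant times $(\log N)^{1/4}$, so that $N'\le N$.

Finally, (12) shows that $T$ is a function of $W$, so $H(W,T)\le3\log N$. Repeating an attribute covers $k>3$. ∎

## Appendix C: Proof of Theorem 4

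The upper bound in (6) is part of Theorem 2. Formula (7) follows from (6) by the central limit theorem and uniform integrability. It remains to prove the lower bound in (6). Constants may depend on $k$ and $P$, and $n$ is large.

### 1. An operator identity

Let $\mathcal W$ be the support of $W$. Let $\Pi_i=\mathbb E[\,\cdot\,|S_i]$ act on functions on $\mathcal W$, and put $\Pi_{k+1}=I$.

For $J=\{a_1<\dots<a_d\}\subseteq[n]$ with $d\le k$, let $D_J$ be the following tensor product. At position $a_i$ it acts by $I-\Pi_i$. At a position outside $J$ that is preceded by exactly $i-1$ elements of $J$, it acts by $\Pi_i$.

Apply the telescoping identity

$$I^{\otimes n}=\Pi^{\otimes n}+\sum_{a=1}^n\Pi^{\otimes(a-1)}\otimes(I-\Pi)\otimes I^{\otimes(n-a)}$$

with $\Pi=\Pi_1$. Apply it again to the trailing identities with $\Pi_2$, and continue up to $\Pi_k$. This gives

$$I=\sum_{|J|<k}D_J+K,\qquad K=\sum_{|J|=k}D_J.\tag{14}$$

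Every term of $K$ has a factor $I-\Pi_i$ for each $i$. Therefore

$$\mathbb E[Kf\,|\,S_i^n]=0\quad\text{for all }f\text{ and all }i.\tag{15}$$

For $|J|<k$, let the *view* $V_J$ reveal $W$ at the positions in $J$, and reveal $S_i$ at the positions where $D_J$ acts by $\Pi_i$. Since the letters are independent, $D_Jf=D_J\,\mathbb E[f|V_J]$. Hence

$$\|D_Jf\|_\infty\le2^k\,\|\mathbb E[f|V_J]\|_\infty.\tag{16}$$

For an ordering $\sigma$ of the $n$ positions, write $D_J^\sigma$, $K^\sigma$, and $V_J^\sigma$ for the same objects built in that order.

### 2. Choosing the orderings

**Lemma 3.** *There is a set $\Sigma$ of $n^{O(1)}$ orderings such that*

$$\ell=\min_{\sigma\in\Sigma}\max_{|J|<k}\imath(V_J^\sigma;T^n)$$

*satisfies $\mathbb E\ell_+\le M(P^n)+O(1)$.*

*Proof:* Regard $z_i=\imath(s_i;t)$ as a function on $\Omega$. Choose $v:\Omega\to\mathbb R$ with $\mathrm{Cov}_P(z_i-z_{i'},v)\ne0$ whenever $z_i-z_{i'}$ is not constant. A generic $v$ has this property. Label the attributes so that $\mathrm{Cov}_P(z_i,v)$ is nondecreasing in $i$.

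Fix a type $\hat P$ with $\|\hat P-P\|_\infty\le n^{-1/3}$. For $i<k$, let

$$y_i=z_i-z_{i+1}-\mathbb E_{\hat P}[z_i-z_{i+1}].$$

Call a sequence of type $\hat P$ *good* if every prefix sum of every $y_i$ is at most a constant $C_0$, chosen below.

Let $Z_i(a)$ be the prefix sums of $z_i$. Given $J$ with $|J|<k$, set $a_0=0$ and $a_i=n$ for $|J|<i\le k$. On a good sequence,

$$\begin{aligned}\imath(V_J;T^n)&\le Z_k(n)+\sum_{i<k}\big(Z_i(a_i)-Z_{i+1}(a_i)\big)+O(1)\\&\le\sum_{i\le k}\frac{a_i-a_{i-1}}n\,Z_i(n)+O(1)\\&\le\max_i\imath(S_i^n;T^n)+O(1).\end{aligned}\tag{17}$$

We claim that a fraction $n^{-O(1)}$ of the sequences of type $\hat P$ is good. Let $y$ be the vector of those $y_i$ that are not identically zero. If there are none, the claim is trivial. Vector inequalities below are coordinatewise. We need two facts.

*(a)* Arrange at most $n$ given letters in a uniformly random order. With probability at least $1/2$, the partial sums of $y$ stay within $C_1\sqrt n$ of the straight line joining their endpoints. This follows from the maximal inequality for sampling without replacement [21]. Fix $\gamma=\max\{2,4C_1\}$.

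*(b)* There are constants $l_0$ and $p_0>0$ with the following property. For $l\ge l_0$ and $\hat P$ near $P$, draw $l$ independent letters from $\hat P$. With probability at least $p_0$, all partial sums of $y$ are at most $\sqrt l$ and the total is at most $-\gamma\sqrt l$. The same holds for $-y$.

To prove (b), note that $\theta=\mathrm{Cov}_P(y,v)$ has negative entries and lies in the range of the covariance matrix of $y$ under $P$. With positive probability, Brownian motion with that covariance stays arbitrarily close on $[0,1]$ to any prescribed path $s\mapsto sb\theta$, $b>0$. So the open event that it stays below $1$ and ends below $-\gamma$ has positive probability. Donsker's theorem for triangular arrays, applied along any sequence with $l\to\infty$ and $\hat P\to P$, gives (b). The vector $-y$ has the same covariance.

Now draw $n$ independent letters from $\hat P$. Starting from the left, form blocks of lengths $l_0,4l_0,16l_0,\dots$, ending with the largest such length that is at most $n/4$. Their total length is some $n_1\le n/3$. Suppose that every block has the property in (b). The drop in each block then covers the possible rise in the next. So the prefix sums stay at most $C_0:=\sqrt{l_0}$, and the sum at $n_1$ is at most $-\gamma\sqrt n/4$. Impose the same condition on $-y$ for the last $n_1$ letters, read backwards.

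There are $O(\log n)$ blocks, so these conditions hold with probability $n^{-O(1)}$. By Hoeffding's inequality, at the cost of half this probability, we may also require the letter counts in the $2n_1$ outer positions to be within $O(\sqrt{n\log n})$ of their means.

For the whole sequence to have type $\hat P$, the middle letters must then have one specified type. There are at least $n/3$ of them, and this type has divergence $O((\log n)/n)$ from $\hat P$. By the standard lower bound on the probability of a type class, it occurs with probability $n^{-O(1)}$.

In that case the total sum of $y$ is zero, so each prefix sum of $y$ equals the complementary suffix sum of $-y$. Thus the prefix sums are at most $C_0$ on both outer parts, and at most $-\gamma\sqrt n/4$ at both ends of the middle part. By (a), the sequence is good with conditional probability at least $1/2$. All sequences of type $\hat P$ are equally likely, so the claim follows.

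Let the fraction in the claim be at least $n^{-C}$, and choose $\lceil n^{C+2}\rceil$ independent uniform orderings. A fixed sequence whose type is within $n^{-1/3}$ of $P$ is good in none of them with probability at most $e^{-n^2}$. A union bound over $\Omega^n$ gives one set $\Sigma$ that serves all such sequences. The other sequences have total probability $e^{-\Omega(n^{1/3})}$, and $\ell=O(n)$ always. The lemma now follows from (17). ∎

### 3. The mechanism

In this step, $w$ and $t$ denote blocks and $P$ denotes the block law. Let $N=|\Sigma|(n+1)^k$, which bounds the number of pairs $(\sigma,J)$. Put

$$\delta=\frac1{n2^kN},\qquad u=\big\lceil3\delta^{-2}\ln(2nN|\mathcal W|^n)\big\rceil=n^{O(1)}.$$

Apply the construction of Appendix A, Step 2, with the function $\ell$ of Lemma 3 and $\lambda=M(P^n)+O(1)$. This is allowed because $P(t)2^\ell$ is a conditional probability. Write $U=(U_{b,t})$.

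Partition $\Omega^n$ into sets $\Omega_\sigma$ according to the first ordering that attains the minimum in $\ell$. Define

$$e_\sigma(w)=\frac1{P(w)}\sum_{t:\,(w,t)\in\Omega_\sigma}(Q_u-P)(w,t).$$

Fix $\sigma$, $J$, and a value $v$ of $V_J^\sigma$. The quantity

$$\frac{u\,Q_u(\Omega_\sigma\cap\{V_J^\sigma=v\})}{P(v)}$$

is a sum of independent terms indexed by $(b,t)$, with total mean at most $u$. Each term lies in $[0,1]$, since $p(w,t)\ge P(t|v)$ on that set. The deviation of this sum from its mean is $u\,\mathbb E_P[e_\sigma|V_J^\sigma=v]$. By Bernstein's inequality, it exceeds $u\delta$ in absolute value with probability at most $2e^{-u\delta^2/3}$. Hence the event

$$\mathcal E=\big\{\|\mathbb E_P[e_\sigma|V_J^\sigma]\|_\infty\le\delta\ \text{ for all }\sigma\text{ and all }|J|<k\big\}$$

has probability at least $1-1/n$.

Let $\xi=\sum_\sigma(I-K^\sigma)e_\sigma$. On $\mathcal E$, (14) and (16) give $|\xi|\le1/n$. Therefore

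$$\widetilde Q=\frac{Q_u+(1/n-\xi)P}{1+2/n}$$

is a nonnegative measure. The density of its $w$-marginal with respect to $P$ is

$$\frac{1+1/n+\sum_\sigma K^\sigma e_\sigma}{1+2/n}.$$

By (15), its $S_i^n$-marginal is exactly $\frac{1+1/n}{1+2/n}P_{S_i^n}$ for every $i$.

Define the joint law of $(Y,W^n,T^n)$ as follows. The outputs $Y=U\in\mathcal E$ receive the measure $\Pr(dU)\,\widetilde Q(w,t)$. By (9), $\mathbb E[\mathbf 1_{\mathcal E}\widetilde Q]\le P$. Assign the remaining measure $P-\mathbb E[\mathbf 1_{\mathcal E}\widetilde Q]$ to an extra output $Y=*$. Its $S_i^n$-marginals are also proportional to $P_{S_i^n}$. Thus $(W^n,T^n)$ has the correct law, and $Y$ is exactly independent of every $S_i^n$.

It remains to bound $H(T^n|Y)$. Let $q'(t)=q_u(t)+|\mathcal T|^{-n}$ when $Y=U$, and $q'(t)=|\mathcal T|^{-n}$ when $Y=*$. Away from $*$, the law of $Y$ is at most the law of $U$. So (9) gives $\mathbb E\sum_tq'(t)\le2$, and hence

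$$H(T^n|Y)\le1+\mathbb E[-\log q'(T^n)].$$

On $\mathcal E$, the total mass of $Q_u$ is $1+\mathbb E_P\xi\ge1-1/n$. The part of the joint law contributed by the term $Q_u$ therefore has mass at least

$$\frac{(1-1/n)^2}{1+2/n}\ge1-\frac4n.$$

Its $(w,t)$-marginal is at most $P$, and (10) applies on it. On the remaining part, use $-\log q'\le n\log|\mathcal T|$. With (8), this gives

$$H(T^n|Y)\le1+\mathbb E_P\Lambda+\log u+4\log|\mathcal T|\le M(P^n)+O(\log n).$$

Subtracting from $H(T^n)$ proves (6). ∎
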